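\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sign}{sign}
\newcommand{\tJ}{\widetilde J}

\begin{document}

\title{Mixed control of anthracnose with an intervention threshold: maximum principle and existence of optimal strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the diffusion model of anthracnose control due to Fotsa Mbogne and Thron, in which a fungicide acts continuously and pruning pulses are allowed only when the infection has reached a threshold. Their necessary condition for an optimal mixed strategy keeps the intervention times fixed, and we show that it can fail when the threshold is met exactly. We assume a connected Lipschitz domain, bounded measurable data, symmetric uniformly elliptic diffusion, and positive inhibition pressure and fungicide price. For every threshold we prove a maximum principle in normal form, with no constraint qualification. Together with the bang-bang property of the chemical control, it is equivalent to stationarity in $L^1$. If the diffusion matrix is Lipschitz in space, we show that a unique optimal strategy exists for generic prices of class $C^{1,\omega}$ whenever $\omega(r)/r\to\infty$ as $r\to0$, the fungicide price being measured relative to the pressure. This condition is sharp: for constant pressure, time-independent diffusion and a long final period without pulses, an open set of $C^{1,1}$ prices admits no optimal strategy. Finally, for zero threshold we prove that the optimally pruned regions shrink when all pulse costs are raised by a common factor.
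\end{abstract}

\section{Introduction}

Coffee berry disease is an anthracnose caused by the fungus \textit{Colletotrichum kahawae}. Growers fight it with fungicides, whose action is continuous in time, and with work such as pruning, which is done at isolated dates. A reaction-diffusion equation for the inhibition rate under chemical control was introduced in \cite{fotsa}. Fotsa Mbogne and Thron \cite{FT} added pulses, which may be applied only when the infection has reached a threshold $\sigma^*$. Their main theorem \cite[Theorem 16]{FT} is a first-order necessary condition for an optimal mixed strategy. It comes with switching rules \cite[Proposition 17]{FT} and with the assertion that an optimal strategy always exists \cite[Theorem 15]{FT}.

That necessary condition is derived by assuming that the state is differentiable in the controls and by keeping the intervention times fixed. However, it can pay to leave just enough infection to be allowed a later pulse, and then an arbitrarily small change of the controls cancels that pulse. The present paper treats the model without these assumptions. We also drop the hypothesis of \cite{FT} that the eigenfunctions of the diffusion operator are independent of time. Under hypotheses (H1) and (H2) below we obtain three results.
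\begin{enumerate}
\item For every $\sigma^*\ge0$ we find the exact first-order condition: it is necessary and sufficient for stationarity in $L^1$ (Theorem~\ref{main}). The adjoint state has an extra jump at each date where the threshold is met exactly, and the multiplier of the cost can always be taken equal to one. An example shows that the extra jumps cannot be omitted.
\item For diffusion matrices that are Lipschitz in space, we find the smoothness of the prices at which generic existence breaks down. In every class $C^{1,\omega}$ strictly larger than $C^{1,1}$, generic prices give a unique optimal strategy, and it is bang-bang (Theorem~\ref{generic}). In $C^{1,1}$ existence can fail on an open set (Theorem~\ref{none}). In particular \cite[Theorem 15]{FT} is false as stated, even for $\sigma^*=0$.
\item For $\sigma^*=0$ the pruned regions are nested as the level of the pulse costs varies (Theorem~\ref{nested}). This was observed numerically in \cite{FT} for pulse-only control and left unproved. We prove it for mixed control as well.
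\end{enumerate}

The general theory of state-constrained parabolic control \cite{casas,LY} gives multiplier rules that may be abnormal unless a qualification or stability condition holds. Our separation argument is the standard one, and normality comes from the order structure of the model. The bang-bang theorems of \cite{MNP,mazari} for bilinear control concern the maximization of a population, whereas here the state is minimized. Generic existence in nonconvex optimization is a classical subject \cite{BT,IZ}; our contribution is the sharp smoothness class for this problem. The proofs borrow a type of example studied by Kohn \cite{kohn}, the monotonicity computation of Lasry and Lions \cite{LL} in variables like those of \cite{gueant}, its application to time translates as in \cite{GM}, the $L^1$ estimate of Brezis and Strauss \cite{BS}, and the exchange argument of Topkis \cite{topkis}.

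Section~\ref{model} describes the model, and Section~\ref{well} collects the properties of its solutions. The maximum principle is proved in Section~\ref{control}. Section~\ref{existence} deals with existence and Section~\ref{costs} with the dependence on pulse costs. Section~\ref{discussion} discusses what remains open.

\section{System model}\label{model}

Let $0=t_0<t_1<\dots<t_k<t_{k+1}=T$, let $Q=(0,T)\times\Omega$, and write $Lz=\operatorname{div}(A\nabla z)$. Every equation involving $L$ carries the no-flux condition $\langle A\nabla z,n\rangle=0$ on $\partial\Omega$. We denote the norm of $L^2(\Omega)$ by $\|\cdot\|$ and put $|\xi|_A^2=\langle A\xi,\xi\rangle$. The following hypotheses hold throughout.

\textbf{(H1):} $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain. The matrix $A(t,x)$ is bounded, measurable, symmetric and uniformly positive definite.

\textbf{(H2):} $0<\sigma<1$ and $\sigma^*\ge0$. The inhibition pressure $\alpha$ and the fungicide price $C$ belong to $L^\infty(Q)$ and are positive almost everywhere. The pulse costs $c_i$ and the final cost $C_f$ belong to $L^\infty(\Omega;\mathbb R_+)$, and $\rho\in L^\infty(\Omega;[0,1])$.

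A \emph{strategy} consists of a chemical control $u\in L^\infty(Q;[0,1])$ and pulses $v_0,\dots,v_k\in L^\infty(\Omega;[0,1])$. Its inhibition rate $\theta$ is left continuous in time and solves
\begin{equation}\label{state}
\partial_t\theta=\alpha\Big(1-\frac{\theta}{1-\sigma u}\Big)+L\theta\quad(t\neq t_i),\qquad
\theta(t_i^+)=v_i\theta(t_i),\qquad\theta(0)=\rho .
\end{equation}
We require $v_0=1$ on $\{\rho=0\}$, where $v_0$ has no effect. The cost is
\[
J=\int_Q(\theta+Cu)+\sum_{i=0}^k\int_\Omega c_i(1-v_i)\theta(t_i)+\int_\Omega C_f\theta(T).
\]

Put $s=\sigma^*|\Omega|$. A \emph{schedule} for a strategy is a set $S\subset\{0,\dots,k\}$ containing $0$ such that
\[
v_i\equiv1\ \text{ for }i\notin S,\qquad\|\theta(t_i)\|\ge s\ \text{ for }i\in S\setminus\{0\}.
\]
A strategy is \emph{admissible} if it has a schedule. This is the model of \cite{FT}, whose intervention times $\tau_0,\tau_1,\dots$ are the dates in the largest schedule. Let $J^*$ be the infimum of $J$ over admissible strategies. An admissible strategy is \emph{optimal} if its cost is $J^*$.

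It is convenient to describe the chemical control by its effective dose $w$. Set
\[
w=\frac{(1-\sigma)u}{1-\sigma u},\qquad\kappa=\frac{\sigma}{1-\sigma},\qquad
\beta=\frac{\alpha}{1-\sigma u}=\alpha(1+\kappa w).
\]
The map $u\mapsto w$ is a bi-Lipschitz bijection of $[0,1]$ that fixes $0$ and $1$, so we may write strategies as $(w,v)$. The equation in \eqref{state} becomes $\partial_t\theta-L\theta+\beta\theta=\alpha$. The \emph{relaxed cost} $\tJ$ is obtained from $J$ by replacing $Cu$ with $Cw$. Thus
\begin{equation}\label{gap}
J-\tJ=\int_QC(u-w),\qquad u-w=\frac{\sigma u(1-u)}{1-\sigma u}\ge0 .
\end{equation}
A control is \emph{bang-bang} if it takes only the values $0$ and $1$ almost everywhere.

\section{Well-posedness of the model}\label{well}

On an interval $(a,b)$ without pulses, solutions are taken in $L^2(a,b;H^1)\cap H^1(a,b;(H^1)')$. This space embeds continuously in $C([a,b];L^2)$ and compactly in $L^2((a,b)\times\Omega)$. We use three classical facts about the equation $\partial_tz-Lz+\beta z=f$ with bounded $\beta\ge0$, and about its time reversal.
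\begin{itemize}
\item[(F1)] For square integrable data there is a unique solution, which depends continuously on the data and obeys the comparison principle \cite{LSU}.
\item[(F2)] If $z(a)$ and $f$ are nonnegative and not both zero, then $\essinf_\Omega z(b)>0$. This follows from Moser's Harnack inequality \cite{moser}, applied near $\partial\Omega$ after flattening and even reflection.
\item[(F3)] Let $z$ and $f$ be bounded. If $A\in L^\infty(a,b;W^{1,\infty}(\Omega))$, then $z(t)\in H^2_{\rm loc}(\Omega)$ for almost every $t$. If $A$ does not depend on $t$, then $\int_t^{t+1}\|\partial_tz\|^2\le K$ for $a+1\le t\le b-1$, where $K$ depends only on $|\Omega|$ and the bounds on $z,\beta,f$. These are the usual difference quotient and energy estimates.
\end{itemize}

For a given strategy, let $Z[f,(f_i)]$ be the solution of
\[
\partial_tz-Lz+\beta z=f,\qquad z(0)=0,\qquad z(t_i^+)=v_iz(t_i)+f_i\quad(0\le i\le k).
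\]
If $\theta'$ is the state of a second strategy $(w+h,v+g)$, subtraction of the equations gives
\begin{equation}\label{difference}
\theta'-\theta=Z\big[-\kappa\alpha h\theta',\,(g_i\theta'(t_i))\big].
\end{equation}

\begin{proposition}\label{basic}
Every strategy has a unique state. It satisfies $0\le\theta\le1$, and $\essinf_\Omega\theta(t)>0$ for $t>0$. The map $(f,(f_i))\mapsto(z,z(t_1),\dots,z(t_{k+1}))$, where $z=Z[f,(f_i)]$, is compact between the corresponding $L^2$ spaces. If $(w^n,v^n)\to(w,v)$ weakly$^*$, then $\theta^n\to\theta$ in $L^2(Q)$, $\theta^n(t_i)\to\theta(t_i)$ in $L^2(\Omega)$ for every $i$, and $\tJ(w^n,v^n)\to\tJ(w,v)$.
\end{proposition}

\begin{proof}
The statements about a single state follow from (F1) and (F2), since $0$ is a subsolution, $1$ is a supersolution and $\alpha>0$.

Let the data of $z^n=Z[f^n,(f_i^n)]$ tend weakly to $0$ in $L^2$. By (F1) and the compact embedding, $z^n\to0$ in $L^2(Q)$. Multiplying $\frac{d}{dt}\|z^n\|^2\le2\|f^n\|\|z^n\|$ by $t-t_i$ and integrating, we get
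\[
(t_{i+1}-t_i)\|z^n(t_{i+1})\|^2\le\int_{t_i}^{t_{i+1}}\big(\|z^n\|^2+2T\|f^n\|\|z^n\|\big)\to0 .
\]
This proves compactness.

For the last statement apply \eqref{difference} with $\theta'=\theta^n$. The data are bounded, so the sequences $\theta^n$ and $\theta^n(t_i)$ are precompact in $L^2$. Since $h^n$ and $g^n$ tend to $0$ weakly$^*$, the data then tend weakly to $0$, and compactness gives the conclusion.
\end{proof}

Given a strategy and numbers $\mu_1,\dots,\mu_k$, define the adjoint state $p$ by
\begin{equation}\label{adjoint}
\begin{gathered}
-\partial_tp-Lp+\beta p=1\quad(t\ne t_i),\qquad p(T)=C_f,\\
p(t_i)=v_ip(t_i^+)+c_i(1-v_i)-\mu_i\theta(t_i)\quad(1\le i\le k).
\end{gathered}
\end{equation}
It is bounded. For $\mu=0$ it is the adjoint state of \cite{FT}.

\begin{lemma}\label{increment}
Let $\theta'$ be the state of $(w+h,v+g)$ and let $z=\theta'-\theta$. Then
\begin{multline}\label{inc}
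\tJ(w+h,v+g)-\tJ(w,v)-\sum_{i=1}^k\mu_i\int_\Omega\theta(t_i)z(t_i)\\
=\int_Q(C-\kappa\alpha p\theta')h+\sum_{i=0}^k\int_\Omega\big(p(t_i^+)-c_i\big)\theta'(t_i)g_i .
\end{multline}
\end{lemma}

\begin{proof}
Between pulses, $\frac{d}{dt}\int_\Omega pz=-\int_\Omega(z+\kappa\alpha p\theta'h)$. Integrating and using the jump conditions gives
\begin{multline*}
\int_Qz+\int_\Omega C_fz(T)+\sum_{i\ge1}\int_\Omega\big(c_i(1-v_i)-\mu_i\theta(t_i)\big)z(t_i)\\
=\sum_{i\ge0}\int_\Omega p(t_i^+)\theta'(t_i)g_i-\int_Q\kappa\alpha p\theta'h .
\end{multline*}
Add $\int_QCh-\sum_i\int_\Omega c_i\theta'(t_i)g_i$ to both sides.
\end{proof}

The operator $Z$ is bounded in $L^\infty$. Hence by \eqref{difference} the state of $(w+\eta h,v+\eta g)$ equals $\theta+\eta\dot\theta+O(\eta^2)$ uniformly as $\eta\to0^+$, where $\dot\theta=Z[-\kappa\alpha h\theta,(g_i\theta(t_i))]$. We write $G_0(h,g)$ for the derivative of $\tJ$ in this direction. For $1\le i\le k$ we write
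\[
G_i(h,g)=\int_\Omega\theta(t_i)\dot\theta(t_i),
\]
which is the derivative of $\frac12\|\theta(t_i)\|^2$. All these maps are linear in $(h,g)$.

\begin{lemma}\label{release}
Let $j$ be the largest index in $\{0,\dots,k\}$ such that $w=0$ on $(0,t_j)$ and $v_i\equiv1$ for all $i<j$. Then $G_i(-w,1-v)>0$ for $j<i\le k$.
\end{lemma}

\begin{proof}
In this direction the data of $\dot\theta$ are nonnegative. If $j<k$, then either $(1-v_j)\theta(t_j)\not\equiv0$, or $\alpha w\theta\not\equiv0$ on $(t_j,t_{j+1})$. So $\essinf\dot\theta(t_{j+1})>0$ by (F2). At each later pulse $\dot\theta(t_i^+)\ge\min\{\dot\theta(t_i),\theta(t_i)\}$, and (F2) applies again.
\end{proof}

\section{Optimal control with mixed strategies}\label{control}

\subsection{Minimization of the relaxed cost}

Rapid switching removes the difference \eqref{gap}. The next lemma shows that this can be done without losing any pulse.

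\begin{lemma}\label{chatter}
Let $(w,v)$ be admissible and let $B\subset Q$ be measurable. There are admissible strategies $(w^n,v^n)$ such that $w^n$ is bang-bang on $B$, $w^n\to w$ weakly$^*$ on $B$ and uniformly on $Q\setminus B$, and $v^n\to v$ uniformly. Their costs converge to $J(w,v)-\int_BC(u-w)$.
\end{lemma}

\begin{proof}
Let $S$ be a schedule and let $j$ be as in Lemma~\ref{release}. For small $\eta>0$, the strategy $((1-\eta)w,v+\eta(1-v))$ has $\|\theta(t_i)\|>s$ for all $i\in S$ with $i>j$. It coincides with $(w,v)$ before $t_j$, and its pulses outside $S$ are still equal to $1$.

On $B$, approximate $(1-\eta)w$ weakly$^*$ by indicator functions that vanish before $t_j$. The state on $[0,t_j]$ is unchanged, and by Proposition~\ref{basic} the strict inequalities eventually persist. So $S$ remains a schedule. Now take a diagonal sequence with $\eta\to0$. The limit of the costs follows from Proposition~\ref{basic} and \eqref{gap}.
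\end{proof}

An admissible strategy that minimizes $\tJ$ among admissible strategies will be called a \emph{relaxed minimizer}.

\begin{theorem}\label{relaxed}
\emph{(a)} Relaxed minimizers exist, and their relaxed cost is $J^*$.

\emph{(b)} The optimal strategies are exactly the relaxed minimizers for which $w$ is bang-bang.

\emph{(c)} For every relaxed minimizer $(w,v)$ there is a relaxed minimizer $(w,\hat v)$ with bang-bang pulses.
\end{theorem}

\begin{proof}
By Proposition~\ref{basic}, the strategies with a given schedule form a weakly$^*$ compact set on which $\tJ$ is continuous. There are finitely many schedules, and $(0,1)$ is admissible, so the minimum is attained. It is at most $J^*$ by \eqref{gap}, and at least $J^*$ by Lemma~\ref{chatter} with $B=Q$. This proves (a). Part (b) follows from \eqref{gap} and $C>0$.

For (c), let $\theta^\circ$ be the state of $(w,v)$. Take an index $i$ with $v_i\not\equiv1$ and freeze all other controls. The map
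\[
v_i\mapsto\Big(\tJ,\ \Big(\int_\Omega\theta(t_n)\theta^\circ(t_n)\Big)_{1\le n\le k}\Big)\in\mathbb R^{k+1}
\]
is affine and weakly$^*$ continuous. By Lyapunov's convexity theorem, some indicator function has the same image as $v_i$. The Cauchy--Schwarz inequality shows that the new state satisfies $\|\theta(t_n)\|\ge\|\theta^\circ(t_n)\|$ for all $n$. The new strategy is therefore admissible and is a relaxed minimizer. Repeat this for each $i$.
\end{proof}

\subsection{Maximum principle}

The distance between $(w,v)$ and $(w+h,v+g)$ is $\Delta=\|h\|_{L^1(Q)}+\sum_i\|g_i\|_{L^1(\Omega)}$. An admissible strategy $(w,v)$ is \emph{stationary} for $J$ if
\[
J(w+h,v+g)\ge J(w,v)-o(\Delta)\qquad\text{as }\Delta\to0,
\]
where $(w+h,v+g)$ ranges over all admissible strategies. Stationarity for $\tJ$ is defined in the same way. Global minimizers, and local minimizers in $L^1$, are stationary. We compare stationarity with the following condition.

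\medskip\noindent\textbf{(MP):} For every schedule $S$ of the strategy there are $\mu_1,\dots,\mu_k\ge0$, with $\mu_i=0$ unless $i\in S$ and $\|\theta(t_i)\|=s$, such that the solution of \eqref{adjoint} satisfies, almost everywhere and for all $i\in S$,
\begin{equation}\label{switch}
w=\begin{cases}0&\text{if }\kappa\alpha p\theta<C,\\1&\text{if }\kappa\alpha p\theta>C,\end{cases}
\qquad
v_i=\begin{cases}0&\text{if }(p(t_i^+)-c_i)\theta(t_i)>0,\\1&\text{if }(p(t_i^+)-c_i)\theta(t_i)<0.\end{cases}
\end{equation}

\begin{theorem}\label{main}
Assume \emph{(H1)} and \emph{(H2)}, with any threshold $\sigma^*\ge0$.

\emph{(a)} An admissible strategy is stationary for $\tJ$ if and only if it satisfies \emph{(MP)}.

\emph{(b)} It is stationary for $J$ if and only if it satisfies \emph{(MP)} and $u$ is bang-bang.

\noindent In particular every relaxed minimizer, and hence every optimal strategy, satisfies \emph{(MP)}.
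\end{theorem}

\begin{proof}
\emph{Necessity in (a).} Fix a schedule $S$, and let $I$ be the set of $i\in S\setminus\{0\}$ with $\|\theta(t_i)\|=s$. Let $j$ be as in Lemma~\ref{release}, and put
\[
i_0=\max\big(\{0\}\cup\{i\in I:i\le j\}\big),\qquad I'=\{i\in I:i>i_0\}.
\]
Every element of $I'$ exceeds $j$. Let $\mathcal K$ be the convex set of directions $(h,g)$ such that $(w+h,v+g)$ is a strategy, $h=0$ on $(0,t_{i_0})$, and $g_i=0$ whenever $i<i_0$ or $i\notin S$.

Suppose that $(h,g)\in\mathcal K$ and $G_i(h,g)>0$ for all $i\in I'$. Then $S$ is a schedule for $(w+\eta h,v+\eta g)$ when $\eta>0$ is small. Indeed, the state up to $t_{i_0}$ is unchanged, the norms indexed by $I'$ increase, and the remaining norms required by $S$ exceed $s$. Stationarity therefore gives $G_0(h,g)\ge0$.

Thus the image of $\mathcal K$ under $(G_0,(-G_i)_{i\in I'})$ does not meet the open negative orthant. By separation there are nonnegative numbers $\mu_0$ and $\mu_i$, $i\in I'$, not all zero, with
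\[
\mu_0G_0-\sum_{i\in I'}\mu_iG_i\ge0\quad\text{on }\mathcal K .
\]
The direction $(-w,1-v)$ belongs to $\mathcal K$, so Lemma~\ref{release} excludes $\mu_0=0$. Normalize $\mu_0=1$ and set the other $\mu_i$ equal to $0$ for the moment. Differentiating \eqref{inc} gives
\begin{equation}\label{VI}
\int_Q(C-\kappa\alpha p\theta)h+\sum_{i=0}^k\int_\Omega\big(p(t_i^+)-c_i\big)\theta(t_i)g_i\ge0
\end{equation}
on $\mathcal K$. This is \eqref{switch} for $t>t_{i_0}$ and for $i\in S$ with $i\ge i_0$. If $i_0=0$ we are done.

If $i_0\ge1$, then $i_0\in I$ and we are free to choose $\mu_{i_0}\ge0$. This choice does not affect $p$ after $t_{i_0}$. Before $t_{i_0}$ no control is applied, and $p$ decreases there by $\mu_{i_0}q$, where
\[
-\partial_tq-Lq+\alpha q=0,\qquad q(t_{i_0})=\theta(t_{i_0}).
\]
By comparison, $q\ge e^{-T\|\alpha\|_\infty}\essinf\theta(t_{i_0})>0$. For large $\mu_{i_0}$ we thus have $p\le-1$ on $(0,t_{i_0}]$. Then \eqref{switch} also holds before $t_{i_0}$, because $w=0$ and $v_i\equiv1$ there.

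\emph{Sufficiency in (a).} Let $(w+h,v+g)$ be admissible, at distance $\Delta\to0$ from $(w,v)$, and with state $\theta'=\theta+z$. The data in \eqref{difference}, divided by $\sqrt\Delta$, are bounded in $L^2$ and tend to $0$ in $L^1$. They therefore tend weakly to $0$ in $L^2$, and Proposition~\ref{basic} gives
\begin{equation}\label{small}
\|z\|_{L^2(Q)}+\sum_i\|z(t_i)\|=o(\sqrt\Delta).
\end{equation}
The set $S=\{0\}\cup\{i:v_i+g_i\not\equiv1\}$ is a schedule for $(w+h,v+g)$. For small $\Delta$ it is also a schedule for $(w,v)$, because each of the properties $v_i\not\equiv1$ and $\|\theta(t_i)\|<s$ survives small perturbations. Take the corresponding $\mu$ and $p$ from (MP). They are bounded independently of the competitor, since there are finitely many schedules.

By \eqref{switch}, the pair $(h,g)$ satisfies \eqref{VI}. Replacing $\theta$ by $\theta'$ in \eqref{VI} changes its left side by $o(\Delta)$, in view of \eqref{small} and the Cauchy--Schwarz inequality. If $\mu_i>0$, then $\|\theta'(t_i)\|\ge s=\|\theta(t_i)\|$, so
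\[
\int_\Omega\theta(t_i)z(t_i)\ge-\tfrac12\|z(t_i)\|^2=-o(\Delta).
\]
Formula \eqref{inc} now gives stationarity for $\tJ$.

\emph{Proof of (b).} Suppose that $u$ is bang-bang and (MP) holds. Then $J=\tJ$ at $(w,v)$ and $J\ge\tJ$ elsewhere, so (a) gives stationarity for $J$.

Conversely, let $(w,v)$ be stationary for $J$. If $u$ is not bang-bang, then $C(u-w)\ge\varepsilon>0$ on a set of positive measure. Apply Lemma~\ref{chatter} to a subset $B$ of small positive measure. It gives admissible strategies at distance at most $2|B|$ whose cost is lower by at least $\varepsilon|B|/2$, which contradicts stationarity. Hence $w=u$ is bang-bang.

Consequently $\|w'-w\|_{L^1}=\int_Q(1-2w)(w'-w)$ is weakly$^*$ continuous in $w'$. Given any admissible $(w',v')$, Lemma~\ref{chatter} with $B=Q$ provides admissible strategies whose costs tend to $\tJ(w',v')$ and whose distances from $(w,v)$ tend to that of $(w',v')$. So $(w,v)$ is stationary for $\tJ$, and (a) applies.
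\end{proof}

Since $\sigma\le\kappa\le\sigma/(1-\sigma)^2$ and $C>0$, the rules \eqref{switch} for a bang-bang $u$ imply the variational inequality of \cite[Theorem 16]{FT}, with $p$ given by \eqref{adjoint}. If no norm $\|\theta(t_i)\|$ with $1\le i\le k$ equals $s$, and in particular if $\sigma^*=0$, all multipliers vanish and we recover that theorem.

\subsection{An example with an active threshold}

Take $|\Omega|=1$, $k=1$, $t_1=\ln2$, $T=2\ln2$, and
\[
\alpha=\rho=C_f=1,\qquad\sigma=c_0=c_1=\tfrac12,\qquad C=2,\qquad\sigma^*=\tfrac34 .
\]
For any $\mu_1\ge0$ comparison gives $p\le1$, so $\kappa\alpha p\theta<C$. Every relaxed minimizer therefore has $w=0$, and optimal strategies exist. For $u=0$ and constant pulses a direct computation gives
\[
\theta(t_1)=\tfrac12(1+v_0),\qquad J=T+\tfrac14(1+v_0)(1+v_1).
\]
The choice $(v_0,v_1)=(\frac12,0)$ is admissible and costs $T+\frac38$.

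If $u=0$ and $\mu_1=0$, then $p=1$ after $t_1$, so $p(t_1)\ge\frac12$ and $p(0^+)\ge\frac34>c_0$. The inequality of \cite[Theorem 16]{FT} would then force $v_0\equiv0$. But this gives $\theta(t_1)=\frac12$, forbids the second pulse, and costs $T+\frac12$. Hence no optimal strategy satisfies that inequality, and each one needs $\mu_1>0$.

Among constant pulses with $u=0$, the only minimizer is $(\frac12,0)$. So Theorem~\ref{relaxed}(c) has no counterpart in the spatially averaged model of \cite{FT}.

\section{Existence of optimal mixed strategies}\label{existence}

By Theorems~\ref{relaxed} and \ref{main}, a relaxed minimizer is optimal whenever the set $\{C/\alpha=\kappa p\theta\}$ is null. We now relate this to the smoothness of $C/\alpha$. In this section we add an assumption that is also made in \cite{FT}.

\textbf{(H3):} $A\in L^\infty(0,T;W^{1,\infty}(\Omega))$.

Let $\omega$ be a continuous, increasing, concave function on $\mathbb R_+$ with $\omega(0)=0$. We denote by $C^{1,\omega}$ the Banach space of $C^1$ functions on $\overline Q$, or on $\overline\Omega$, whose first derivatives have modulus of continuity $O(\omega)$. By concavity there are two cases. Either $\omega(r)/r$ is bounded, and then $C^{1,\omega}=C^{1,1}$, or
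\begin{equation}\label{modulus}
\omega(r)/r\to\infty\quad\text{as }r\to0 .
\end{equation}

\subsection{Prices less regular than $C^{1,1}$}

Call a measurable function $f$ on $Q$ \emph{regular} if $f(t,\cdot)\in W^{2,1}_{\rm loc}(\Omega)$ for almost every $t$. Call a function \emph{rough} if it agrees with no regular function on a set of positive measure.

\begin{lemma}\label{rough}
Under \eqref{modulus} there is a rough function $R\in C^{1,\omega}(\overline Q)$. For every measurable $\gamma$ on $Q$, the function $\gamma+\lambda R$ is rough for all but countably many $\lambda\in\mathbb R$.
\end{lemma}

\begin{proof}
Let $R=\sum_{n\ge1}a_n\cos(N_nx_1)$ with $a_n=n!/N_n^2$. Over a distance $r$, the derivative of the $n$th term varies by at most
\[
n!\min\{r,2/N_n\}\le n!\,\frac{2/N_n}{\omega(2/N_n)}\,\omega(r).
\]
By \eqref{modulus} we can let $N_n$ increase so fast that this term has $C^{1,\omega}$ norm at most $2^{-n}$ and $a_{n+1}\le a_n/(n+1)$.

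Fix a real number $x$ and consider the points $x+y/N_n$ with $0\le y\le2\pi$. The terms after the $n$th sum to $o(a_n)$. The sum of the earlier terms has second derivative at most $\sum_{m<n}m!=o(n!)$. Hence, uniformly in $y$,
\begin{equation}\label{zoom}
R(x+y/N_n)=a_n\cos(N_nx+y)+(\text{an affine function of }y)+o(a_n).
\end{equation}

Suppose that $R$ agrees with a regular $f$ on a set of positive measure. By Fubini's theorem there is a line parallel to the $x_1$ axis on which $f$ is $W^{2,1}_{\rm loc}$ and agrees with $R$ on a set of positive length. Choose a density point $x$ of this set at which $f$ has a second-order Taylor expansion. Outside a set of $y$ whose measure tends to $0$, the left side of \eqref{zoom} is then affine up to $O(N_n^{-2})=o(a_n)$. Divide by $a_n$ and pass to a subsequence along which $N_nx$ converges modulo $2\pi$. We find that a translate of the cosine is a limit in measure of affine functions on $[0,2\pi]$. Such a limit is affine, so this is impossible.

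Finally, suppose that $\gamma+\lambda R$ agrees with a regular $f_\lambda$ on a set $B_\lambda$ of positive measure. For $\lambda\ne\lambda'$ we have $R=(f_\lambda-f_{\lambda'})/(\lambda-\lambda')$ on $B_\lambda\cap B_{\lambda'}$, so this intersection is null. There can be only countably many such sets.
\end{proof}

Let $\mathcal P_\omega$ be the open set of tuples $\pi=(\gamma,c_0,\dots,c_k)$ in $C^{1,\omega}(\overline Q)\times C^{1,\omega}(\overline\Omega)^{k+1}$ with strictly positive entries. Each $\pi$ defines a problem with $C=\alpha\gamma$.

\begin{theorem}\label{generic}
Assume \emph{(H1)--(H3)}, with any threshold $\sigma^*\ge0$.

\emph{(a)} If $C/\alpha$ is rough, then every relaxed minimizer is optimal, and there is an optimal strategy in which $u$ and all the $v_i$ are bang-bang.

\emph{(b)} If \eqref{modulus} holds, then for all $\pi$ in a dense $G_\delta$ subset of $\mathcal P_\omega$ there is exactly one optimal strategy. All its controls are bang-bang, and every minimizing sequence converges to it in $L^1$.
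\end{theorem}

\begin{proof}
(a) Take a relaxed minimizer and an adjoint state given by Theorem~\ref{main}. By (F3) the product $p\theta$ is regular, so $\{C/\alpha=\kappa p\theta\}$ is null. Hence $w$ is bang-bang by \eqref{switch}, and Theorem~\ref{relaxed} gives the conclusion.

(b) The admissible set is compact and metrizable in the weak$^*$ topology, and it does not depend on $\pi$. The relaxed cost is jointly continuous in $\pi$ and the strategy. So the set $\mathcal M(\pi)$ of relaxed minimizers is compact and has a closed graph. Since $\int_Qw(1-w)$ is weakly$^*$ upper semicontinuous, the function
\[
F(\pi)=\max_{\mathcal M(\pi)}\int_Qw(1-w)
\]
is upper semicontinuous. By (a) and Lemma~\ref{rough}, it vanishes on a dense set.

For a tuple $e=(e_Q,e_0,\dots,e_k)$ of polynomials with rational coefficients, put
\[
\Lambda_e=\int_Q\alpha e_Qw+\sum_i\int_\Omega e_i(1-v_i)\theta(t_i),\qquad
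F_e(\pi)=\max_{\mathcal M(\pi)}\Lambda_e-\min_{\mathcal M(\pi)}\Lambda_e .
\]
Again $F_e$ is upper semicontinuous. Replacing $\pi$ by $\pi+\lambda e$ adds $\lambda\Lambda_e$ to $\tJ$. The minimum is therefore concave in $\lambda$, and each value of $\Lambda_e$ on $\mathcal M(\pi+\lambda e)$ is a supergradient. It follows that $F_e(\pi+\lambda e)=0$ for all but countably many small $\lambda$. So $F_e$ also vanishes on a dense set.

The zero set of a nonnegative upper semicontinuous function is a $G_\delta$. By Baire's theorem, $F$ and all the $F_e$ vanish on a common dense $G_\delta$ set. For $\pi$ in this set, all relaxed minimizers have the same bang-bang $w$ and the same functions $(1-v_i)\theta(t_i)$. By induction on $i$ they have the same $\theta(t_i)$ and the same $v_i$. The relaxed minimizer is thus unique. By Theorem~\ref{relaxed} it is optimal and its pulses are bang-bang.

A minimizing sequence for $J$ also minimizes $\tJ$, so it converges weakly$^*$ to this strategy. For functions with values in $[0,1]$, weak$^*$ convergence to a bang-bang limit implies convergence in $L^1$.
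\end{proof}

The hypothesis of (a) involves only $C/\alpha$. Thus, apart from one countable set of $\lambda$, each positive price $C+\lambda\alpha R$ gives existence simultaneously for all choices of $A,\rho,c_i,C_f,\sigma,\sigma^*$ and the dates $t_i$ allowed by (H1)--(H3).

\subsection{Prices of class $C^{1,1}$}

\begin{theorem}\label{none}
Assume \emph{(H1)--(H3)}, with $\alpha$ constant and $A$ independent of $t$. Fix $P>0$ and a constant $\bar C$ with $\sigma(1-\sigma)<\bar C<\sigma/(1-\sigma)$. There are $\delta_0,\ell_0>0$, depending only on $\Omega,A,\alpha,\sigma,\bar C,P$, such that no optimal strategy exists if $\|C-\bar C\|_{C^{1,1}}\le\delta_0$ and one of the following holds:

\emph{(i)} $T-t_k\ge\ell_0$ and $C_f\le P$;

\emph{(ii)} $\sigma^*=0$, and for some $i<k$ we have $t_{i+1}-t_i\ge\ell_0$ and $c_{i+1}\le P$.
\end{theorem}

\begin{proof}
Let $(a,b)$ be the interval in (i) or (ii). Put $\ell=b-a$ and $\delta=\|C-\bar C\|_{C^{1,1}}$, and assume $\ell\ge7$ and $\delta\le\bar C/2$. Constants $K$ depend only on the quantities listed in the theorem. Define $\bar w\in(0,1)$ by $\bar C=\kappa/(1+\kappa\bar w)^2$. We shall show that every relaxed minimizer satisfies
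\begin{equation}\label{turnpike}
\frac1\ell\int_a^b\!\!\int_\Omega|w-\bar w|\le K\Big(\delta+\frac1\ell\Big)^{1/2}.
\end{equation}
For a bang-bang $w$ the left side is at least $|\Omega|\min\{\bar w,1-\bar w\}$. So \eqref{turnpike} and Theorem~\ref{relaxed}(b) give the theorem.

Take $p$ from Theorem~\ref{main} for the largest schedule. We have $0\le p(b)\le P$. In case (ii) this is because $\mu=0$, $p\ge0$ and $p(b)=\min\{c_{i+1},p(b^+)\}$. Comparison with solutions independent of $x$ gives $K^{-1}\le\theta,p\le K$ on $[a+1,b-1]$. By (F3), both functions have square integrable time derivatives there, which justifies the computations below.

\emph{Step 1: comparison of two solutions.} Let $(\theta_n,p_n,w_n)$, $n=1,2$, obey these bounds and solve the state and adjoint equations on an interval without pulses. Suppose that they satisfy the first rule in \eqref{switch} for prices $C_n$. Put
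\[
m_n=p_n\theta_n,\qquad X=\ln(\theta_1/\theta_2),\qquad Y=\ln(p_1/p_2).
\]
Test the equations for $\theta_1$, $\theta_2$ and $p_2$ with $m_2/\theta_1$, $p_2(X-1)$ and $\theta_2X$ respectively. This gives
\[
\frac{d}{dt}\int_\Omega m_2X=\int_\Omega\Big(m_2|\nabla X|_A^2+\alpha p_2(e^{-X}-1+X)-\theta_2X-m_2(\beta_1-\beta_2)\Big).
\]
Add the same identity with the indices exchanged. Since $e^{-X}-1+X\ge0$, we get
\[
\frac{d}{dt}\int_\Omega(m_2-m_1)X\ge\int_\Omega\Big((m_1+m_2)|\nabla X|_A^2+(\theta_1-\theta_2)X+(m_1-m_2)(\beta_1-\beta_2)\Big).
\]
Reversing time and exchanging the roles of $\theta$ and $p$ gives in the same way
\[
\frac{d}{dt}\int_\Omega(m_1-m_2)Y\ge\int_\Omega\Big((m_1+m_2)|\nabla Y|_A^2+\alpha(p_1-p_2)Y+(m_1-m_2)(\beta_1-\beta_2)\Big).
\]
The switching rule is monotone in $\kappa\alpha m_n-C_n$, so $(m_1-m_2)(\beta_1-\beta_2)\ge(C_1-C_2)(w_1-w_2)$.

Let $\zeta(t)\in[0,1]$ be smooth, supported in $[a+2,b-2]$ and equal to $1$ on $[a+3,b-3]$, with $|\zeta'|\le2$. Add the two inequalities, multiply by $\zeta$ and integrate:
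\begin{multline}\label{mono}
K^{-1}\int\zeta\big(\|X\|_{H^1}^2+\|Y\|_{H^1}^2\big)\,dt\\
\le\Big|\iint\zeta'(m_1-m_2)(Y-X)\Big|+2\Big|\iint\zeta(C_1-C_2)(w_1-w_2)\Big| .
\end{multline}

\emph{Step 2: two applications.} The constants $\bar w$, $\bar\theta=1/(1+\kappa\bar w)$ and $\bar p=\bar\theta/\alpha$ form a solution for the price $\bar C$. Comparing $(\theta,p,w)$ with it in \eqref{mono} gives
\begin{equation}\label{first}
\int_{a+3}^{b-3}\big(\|\ln(\theta/\bar\theta)\|_{H^1}^2+\|\ln(p/\bar p)\|_{H^1}^2\big)\,dt\le K(1+\delta\ell).
\end{equation}
Next compare $(\theta,p,w,C)$ with its translate in time by $\tau\in(0,1)$, and write $D_\tau f=f(\cdot+\tau)-f$. The support of $\zeta'$ lies in two intervals of length $1$, so by (F3) the first term on the right of \eqref{mono} is at most $K\tau^2$. The second equals $2|\iint w\,D_{-\tau}(\zeta D_\tau C)|$, which is at most $K\delta\ell\tau^2$. Dividing by $\tau^2$ and letting $\tau\to0$, we obtain
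\begin{equation}\label{second}
\int_{a+3}^{b-3}\big(\|\partial_t\ln\theta\|^2+\|\partial_t\ln p\|^2\big)\,dt\le K(1+\delta\ell).
\end{equation}

\emph{Step 3: estimate of the control.} Add the equations satisfied by $\ln\theta$ and $\ln p$. For almost every $t$ we get, against bounded $H^1$ test functions,
\begin{equation}\label{elliptic}
-L\ln(p\theta)+2\kappa\alpha(w-\bar w)=f,
\end{equation}
where
\[
f=\partial_t\ln\frac p\theta+|\nabla\ln\theta|_A^2+|\nabla\ln p|_A^2+\Big(\frac\alpha\theta-\frac\alpha{\bar\theta}\Big)+\Big(\frac1p-\frac1{\bar p}\Big).
\]
Let $\psi=\ln(\kappa\alpha p\theta/C)$. By \eqref{switch}, $w-\bar w$ has the sign of $\psi$ wherever $\psi\neq0$. The field $A\nabla\ln C$ has $W^{1,\infty}$ norm at most $K\delta$, so the divergence theorem gives
\[
\Big|\int_\Omega\langle A\nabla\ln C,\nabla\phi\rangle\Big|\le K\delta\|\phi\|_\infty\qquad(\phi\in H^1\cap L^\infty).
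\]
Test \eqref{elliptic} with $\phi=\tanh(\psi/\varepsilon)$, use $\langle A\nabla\psi,\nabla\phi\rangle\ge0$, and let $\varepsilon\to0$. This gives
\[
2\kappa\alpha\int_{\{\psi\ne0\}}|w-\bar w|\le\int_{\{\psi\ne0\}}|f|+K\delta .
\]
By (F3), $\psi(t)\in W^{2,1}_{\rm loc}(\Omega)$, so its first and second derivatives vanish almost everywhere on $\{\psi=0\}$. On that set \eqref{elliptic} yields $2\kappa\alpha|w-\bar w|\le|f|+K\delta$. Altogether,
\[
2\kappa\alpha\int_\Omega|w-\bar w|\le\int_\Omega|f|+K\delta .
\]
By \eqref{first}, \eqref{second} and the Cauchy--Schwarz inequality, the integral of the right side over $[a+3,b-3]$ is at most $K(1+\delta\ell)+K(\ell(1+\delta\ell))^{1/2}$. The rest of $(a,b)$ contributes at most $6|\Omega|$ to $\iint|w-\bar w|$. This proves \eqref{turnpike}.
\end{proof}

Case (i) puts no condition on $\rho$, the $c_i$ or $\sigma^*$, and it gives a nonempty open subset of $\mathcal P_\omega$ when $\omega(r)/r$ is bounded. Combined with Theorem~\ref{generic}, this shows that \emph{existence is generic in $\mathcal P_\omega$ for all data satisfying \emph{(H1)--(H3)} if and only if \eqref{modulus} holds}. The existence proof in \cite{FT} passes to convex combinations of a minimizing sequence. These need not be minimizing, because $J$ is not convex.

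\section{Dependence on the pulse costs}\label{costs}

In this section $\sigma^*=0$, so every strategy is admissible. We replace the costs $c_i$ by $\lambda c_i$, with $\lambda>0$.

\begin{theorem}\label{nested}
Assume \emph{(H1)}, \emph{(H2)} and $\sigma^*=0$. Let $\lambda_1>\lambda_2>0$, and let $(w^n,v^n)$ be any relaxed minimizer for $\lambda_n$, with state $\theta^n$. Then $\lambda_1\theta^1\ge\lambda_2\theta^2$ and, up to null sets,
\[
\{v_i^1=0\}\subset\{v_i^2=0\}\qquad(0\le i\le k).
\]
For all but countably many $\lambda$ the relaxed minimizer is unique and its pulses are bang-bang. The same conclusions hold when $u$ is prescribed and only the pulses are optimized.
\end{theorem}

\begin{proof}
The function $y_n=\lambda_n\theta^n$ solves $\partial_ty_n-Ly_n+\beta_ny_n=\lambda_n\alpha$ with $y_n(0)=\lambda_n\rho$. The relaxed cost of the $n$th strategy is
\begin{equation}\label{scaled}
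\frac1{\lambda_n}\Big(\int_Qy_n+\int_\Omega C_fy_n(T)\Big)+\int_QCw^n+\sum_i\int_\Omega c_i\big(y_n(t_i)-y_n(t_i^+)\big).
\end{equation}
Put $M=\frac12(y_1+y_2)$, $D=\frac12(y_1-y_2)$, $\beta_\pm=\frac12(\beta_1\pm\beta_2)$ and $\lambda_\pm=\frac12(\lambda_1\pm\lambda_2)$. Then
\[
\partial_tM-LM+\beta_+M+\beta_-D=\lambda_+\alpha,\qquad
\partial_tD-LD+\beta_+D+\beta_-M=\lambda_-\alpha .
\]
We construct, forward in time, two strategies with $\hat w^1+\hat w^2=w^1+w^2$ whose scaled states are $\hat y_1=M+E$ and $\hat y_2=M-E$, with $E\ge|D|$. Initially $E(0)=D(0)\ge0$.

At a date $t_i$ set
\[
\hat y_2(t_i^+)=\min\{\hat y_2(t_i),y_1(t_i^+),y_2(t_i^+)\},\qquad
\hat y_1(t_i^+)=2M(t_i^+)-\hat y_2(t_i^+).
\]
Then $E\ge|D|$ at $t_i^+$. Since $M(t_i^+)\le M(t_i)$ and $\hat y_1(t_i)\ge\max\{y_1(t_i),y_2(t_i)\}$, we also have $0\le\hat y_n(t_i^+)\le\hat y_n(t_i)$ for both $n$. These jumps are therefore produced by pulses with values in $[0,1]$.

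On $(t_i,t_{i+1})$ solve
\[
\partial_tE-LE+\beta_+E+r\beta_-M=\lambda_-\alpha,\qquad r=\frac{D}{\max\{E,|D|\}},
\]
with $r=0$ where $D=0$. The function $r$ is bounded by $1$ and continuous in $E$, so Schauder's fixed point theorem gives a bounded solution. Let $\chi(D)=(D^2+\varepsilon^2)^{1/2}-\varepsilon$ and $\Gamma=(\chi(D)-E)^+$. Test the equations for $D$ and $E$ with $\Gamma\chi'(D)$ and $-\Gamma$. The diffusion terms sum to $|\nabla\Gamma|_A^2+\Gamma\chi''(D)|\nabla D|_A^2\ge0$. Let $\varepsilon\to0$, and note that $r=\sign D$ where $E<|D|$. We obtain
\[
\tfrac12\|(|D|-E)^+(t)\|^2\le\int_{t_i}^t\!\!\int_\Omega(|D|-E)^+\big(\lambda_-\alpha(\sign D-1)-\beta_+(|D|-E)\big)\le0 .
\]
Hence $E\ge|D|$ and $rE=D$. It follows that $M\pm E$ solve the two scaled state equations with rates $\beta_+\pm r\beta_-$, and in particular they remain nonnegative. These rates lie between $\beta_1$ and $\beta_2$ and have sum $\beta_1+\beta_2$. They define the required $\hat w^1$ and $\hat w^2$.

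By \eqref{scaled}, the construction changes the sum of the two costs by
\[
\Big(\frac1{\lambda_1}-\frac1{\lambda_2}\Big)\Big(\int_Q(E-D)+\int_\Omega C_f(E-D)(T)\Big).
\]
This cannot be negative, and $E\ge D$, so $E=D$. Thus $D\ge0$, that is, $y_1\ge y_2$. Letting $t\to t_i^+$ gives $\lambda_1v_i^1\theta^1(t_i)\ge\lambda_2v_i^2\theta^2(t_i)$. The inclusion follows, because $\theta^2(t_i)>0$ for $i\ge1$ and $\rho>0$ on $\{v_0^1=0\}$.

Now choose one minimizer for each $\lambda$, with scaled state $y_\lambda$. The function $\lambda\mapsto\int_Qy_\lambda$ is nondecreasing, hence continuous outside a countable set. The scaled state of any minimizer for $\lambda$ lies between $y_{\lambda'}$ and $y_{\lambda''}$ whenever $\lambda'<\lambda<\lambda''$. It is therefore unique at each point of continuity. The state determines the strategy, and Theorem~\ref{relaxed}(c) shows that its pulses are bang-bang.

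If $u$ is prescribed, then $\beta_-=0$. Neither this construction nor that of Theorem~\ref{relaxed}(c) then alters $u$, so the same proof applies.
\end{proof}

\section{Discussion}\label{discussion}

Theorem~\ref{main} extends the necessary condition of \cite{FT} to intervention times that respond to the controls, and it identifies exactly the strategies that cannot be improved to first order. The multiplier $\mu_i$ lowers the marginal cost of infection before $t_i$, because that infection keeps the next pulse available. Theorems~\ref{generic} and \ref{none} show that the existence of an optimal strategy depends on the smoothness of the prices. When none exists, the relaxed minimizers still satisfy the maximum principle, and Lemma~\ref{chatter} turns them into nearly optimal strategies by rapid switching of the fungicide.

We do not claim that (MP) implies global optimality, and we give no algorithm for finding the best solution of (MP). Theorem~\ref{none} requires a long period without pulses, so it does not decide existence for smooth prices and a weekly calendar. Theorem~\ref{nested} is limited to $\sigma^*=0$, since the lower state constructed in its proof may fall below a positive threshold.

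\end{document}
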